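# Does Necessary Public Data Have to Be Exposed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Some learning tasks cannot be solved with differential privacy unless a few training examples are treated as public. These examples receive no formal guarantee, but one might hope that a well-designed learner still hides them. We show that it cannot, whatever the task or the learner. An attacker who sees the final model can pick public examples out of a large lineup of candidates from the same distribution. If no attack does so for lineups of size $M$, then pretraining can be made $(\varepsilon,\delta)$-private with $O(M\log(1/\delta)/\varepsilon)$ examples, which is optimal. We also determine how many examples must be exposed in arbitrarily large lineups. For every bounded loss, it is exactly the number of public examples that a private learner needs in order to succeed with non-vanishing probability. For instance, every accurate learner of halfspaces in dimension $p$ exposes about $p$ examples, as many as a support vector machine does. The results are information-theoretic, and rest on a mechanism that attacks its own model and discards it if the attack succeeds.

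## 1 Introduction

Training with differential privacy (DP) [DMNS06] usually begins with pretraining on public data. Ganesh et al. [GHN+23] showed that this can be unavoidable. They construct a task on which neither $p$ public examples nor $p^2$ private examples suffice alone, while pretraining on the former and fine-tuning on the latter succeeds. They also endorse a warning of Tramèr et al. [TKC22]: people whose data is publicly available may still be harmed by a model that reveals it.

The two points meet in the construction itself. One block of the final model is essentially the average of $p$ public points in dimension $p^4$, a standard target for membership inference. This could be an accident of the example. A lower bound for DP rules out a worst-case guarantee on all datasets. It seems to leave room for a learner that uses public data and still protects it on typical datasets. We therefore ask: *when public data is necessary, must the final model expose it, and how much of it?*

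We measure exposure with a lineup. The public examples are hidden among $M$ i.i.d. candidates. An attacker receives the candidates and the model, and must name examples that were used in training. Resisting this attack is a weak requirement. It concerns only the distributions of the task, it tolerates a constant failure probability, and deterministic learners can meet it.

Our main observation is that this weak requirement can be converted into DP. Train on a random subset of a dataset, compute the best short list of suspected training examples, and discard the model if the list contains one. When the length of the list is suitably random, this procedure is differentially private for every training algorithm and every dataset. So either it is an accurate private learner, or the list is nearly always right.

**Main contributions:** In Section 2, we turn this observation into a reduction that applies to every learner (Theorem 2.3). It has two consequences. First, if $N$ additional private examples cannot replace pretraining, then the pretrained model exposes a public example in a lineup of size $\Omega(\varepsilon N/\log(1/\delta))$ (Corollary 2.4). Second, the number of examples that the final model must expose in arbitrarily large lineups equals a natural public sample complexity (Theorem 2.6). To our knowledge, these are the first results that derive such attacks from the necessity of public data on an arbitrary task.

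In Section 3, we show that learning halfspaces in dimension $p$ to error $\alpha$ exposes more than $(1-32\alpha)p$ examples, while $p+1$ suffice. We also show that the parameter $\delta$ of a private learner can be reduced from $c/n$ to any target with a logarithmic factor more data. Finally, we give examples showing that the overhead of the reduction and the attacker's access to the whole lineup are both necessary.

### 1.1 Other Related Work

Tracing attacks give lower bounds for DP [BUV14, DSS+15]. Attias et al. [ADH+24] and Voitovych et al. [VHA+25] construct convex problems on which accurate learners must be traceable, and the latter compare the onset of traceability with the limits of DP. Memorization has also been proved necessary for particular tasks [Fel20, BBF+21, SDPI27]. These arguments use the structure of the problem. Ours takes a privacy lower bound as a black box. A duality between privacy lower bounds and fingerprinting codes has been noted before [BNSV15, Vad17]. Here the attack runs on i.i.d. data from the task, succeeds with probability close to one, and recovers an optimal number of examples.

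Bun et al. [BGH+23] relate DP to replicability and perfect generalization, with a quadratic loss in sample size. Blanc et al. [BPP25] show that privacy notions satisfying certain axioms, including composition, are polynomially equivalent to DP. We assume only that one attack fails. Lemma B.2 is a variant of the known implication from DP to perfect generalization [BGH+23, GKK+23].

Thresholds cannot be learned privately [ALMM19], need $\Omega(1/\alpha)$ public examples [ABM19], and defeat PAC-Bayes bounds [LM20]. Products of thresholds were used for direct-sum results in [NSY18, HIY25], and we use the same device.

The lineup is a version of the supersample experiment of [SZ20]. Our privacy proof uses the interleaving idea behind the shifted inverse mechanism [FDY22], which [LRSS25] apply to real-valued black-box functions. We apply it to the probability of each possible model. Testing stability before release goes back to [DL09], and [GKK+23] test stability under deletions.

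### 1.2 Background on differential privacy and mixed training

The data domain $\mathcal D$ and the model space $\mathcal C$ are countable throughout.

**Definition 1.1** ([DMNS06]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for every event $O$ and all datasets $D,D'$ that differ in one entry.

An *$(m,n)$-mixed* algorithm receives $m$ public and $n$ private examples. We call it $(\varepsilon,\delta)$-DP if Definition 1.1 holds for its private input whenever its public input is fixed. Pretraining followed by private fine-tuning is one example. A non-private learner is the case $n=0$.

A *task* consists of a loss $\ell:\mathcal C\times\mathcal D\to[0,1]$, a family $\mathcal T$ of distributions, and an accuracy $\alpha$. Let $\mathcal L(\theta)=\mathbb E_{d\sim\tau}\,\ell(\theta;d)$. A model *succeeds* on $\tau$ if $\mathcal L(\theta)\le\inf\mathcal L+\alpha$. The following lower bound is needed only for the application to halfspaces.

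**Lemma 1.2** ([ALMM19, Theorem 1]). There is a constant $c>0$ with the following property. Suppose an algorithm on $N$ examples is $(0.1,\,c/(N^2\log N))$-DP. Suppose that on every distribution over $[Y]$ labeled by a threshold, it outputs a classifier of error at most $1/16$ with probability at least $15/16$. Then $N=\Omega(\log^*Y)$.

## 2 Necessity of exposure

We begin with public and private examples drawn from the same distribution $\tau$. Distribution shift is treated in Section 2.4. Appendix A lists the notation.

### 2.1 Exposure of in-distribution public data

**Definition 2.1** (Lineup). Let $\mathcal A$ be $(m,n)$-mixed and let $M\ge m$. Draw $M$ candidates i.i.d. from $\tau$. Choose $m$ of them uniformly without replacement, and call them the *members*. Run $\mathcal A$ on the members, in random order, and on $n$ fresh private examples, obtaining $\theta$. An attack receives the candidates and $\theta$. It *names $r$ members* if it outputs $r$ distinct indices, all of which belong to members.

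The attack may depend on $\mathcal A$ and $\tau$, and its running time is unrestricted. It does not see the private examples or any intermediate model. A blind guess names $r$ members with probability at most $(m/M)^r$.

### 2.2 Construction

We build a private algorithm from $\mathcal A$. Its input is a *pool* $Z$ of examples indexed by
$$\Omega=[N]\sqcup([n]\times[W]),\qquad N\ge m,\quad W\ge1.$$
Thus the pool consists of $N$ examples and an array with $n$ rows of width $W$. A *trial* picks a uniformly random $m$-subset $J\subseteq[N]$, and a set $J'$ containing one uniformly random cell from each row. It runs $\mathcal A$ with public input $Z_J$, in random order, and private input $Z_{J'}$. Call the result $\theta$.

**The best list:** Suppose a set $E\subseteq[N]$, with $|E|\le m$, is already known to lie in $J$. For a model $w$ and a list of suspects $R\subseteq\Omega\setminus E$, define
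$$f_E(w,R\mid Z)=\Pr\big[\theta=w,\ R\cap(J\cup J')=\emptyset\ \big|\ Z,\ E\subseteq J\big],$$
$$h_E^t(w\mid Z)=\min_{|R|\le t}f_E(w,R\mid Z).$$
Let $R_E^t(w,Z)$ be a minimizer, with ties broken by a fixed rule. Among lists of at most $t$ suspects, it is the most likely to contain a further training example.

**The mechanism:** Let $k=\lceil\ln(1/\delta)/\varepsilon\rceil$. The algorithm $\mathrm{Audit}_E(Z)$ proceeds as follows.

1. Draw $t\in\{0,\dots,k\}$ with probability $\pi_t\propto e^{\varepsilon t}$.
2. Run a trial conditioned on $E\subseteq J$.
3. If $R_E^t(\theta,Z)$ meets $J\cup J'$, output $\bot$. Otherwise output $\theta$ or $\bot$ with equal probability.

It outputs the model $w$ with probability
$$\tfrac12\sum_{t=0}^k\pi_t\,h_E^t(w\mid Z)\ \ge\ \tfrac12\,h_E^k(w\mid Z).\tag{1}$$

**Lemma 2.2.** For every algorithm $\mathcal A$, private or not, $\mathrm{Audit}_E$ is $(\varepsilon,\delta)$-DP in the entries of $Z$ outside $E$.

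The reason is that a changed entry can be added to the list. One extra suspect then removes all dependence on that entry, and the random list length hides the extra suspect.

### 2.3 Analysis

Write $\binom m{<r}=\sum_{s<r}\binom ms$, which equals $1$ when $r=1$. Full proofs for this section are in Appendix B.

**Theorem 2.3.** Let $\mathcal A$ be a $(1,\delta_0)$-DP $(m,n)$-mixed algorithm. Fix $r\ge1$, $M\ge\max\{m,1\}$, $\varepsilon>0$ and $\delta,\eta\in(0,1)$, and set
$$N=\left\lceil\frac{3rkM}{\eta}\right\rceil,\qquad W=\left\lceil\frac{9rk}{\eta}+\frac{9n}{\eta^2}\right\rceil.$$
There is an $(\varepsilon,\delta)$-DP $(r-1,\,N+nW)$-mixed algorithm $\mathcal B$ with the following property. For every $\tau$ there is an attack on lineups of size $M$ such that, for all $g:\mathcal C\to[0,1]$,
$$\mathbb E\big[g(\theta)\,\mathbf 1\{\text{the attack does not name }r\text{ members}\}\big]\ \le\ 2\binom m{<r}\,\mathbb E\,g(\mathcal B)+\eta+2n\delta_0 .$$
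Here $\mathcal B$ is run on i.i.d. examples from $\tau$.

Take $g$ to be the indicator of success. The theorem then says that if $r-1$ public examples rarely lead to success, a successful model almost always exposes $r$ of them. For $r=1$, the algorithm $\mathcal B$ uses no public data at all.

*Proof sketch.* The attacker pads the lineup with fresh decoys to form a pool, and computes the best list. Non-members in the lineup are indistinguishable from decoys, and decoys are far more numerous. So a listed candidate from the original lineup is almost surely a member. The attacker adds it to $E$ and repeats.

The search gets stuck only if, for some $E\subseteq J$ with $|E|<r$, the list misses the training set. In that event $\mathrm{Audit}_E$ would release the model with probability $1/2$, and it treats only $|E|$ examples as public. The privacy of $\mathcal A$ handles the array. The lists rarely hit $J'$, and a fresh array is nearly as good as one that contains the true private examples. ∎

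Applying the theorem to the pretraining phase alone removes the quadratic dependence on $n$.

**Corollary 2.4.** Suppose pretraining on $m\ge1$ public examples, followed by $(\varepsilon,\delta)$-DP fine-tuning of the pretrained model on $n$ private examples, succeeds with probability at least $1-\beta$ on every $\tau\in\mathcal T$. Suppose every $(\varepsilon,\delta)$-DP algorithm on $n+N$ examples succeeds with probability at most $\gamma$ on some $\tau\in\mathcal T$. Let $\eta\in(0,1)$ and $m\le M\le\eta N/(3k)$. Then for some $\tau\in\mathcal T$, an attack given the pretrained model names a member of a lineup of size $M$ with probability at least $1-\beta-2\gamma-\eta$.

The more private data pretraining saves, the larger the crowd in which a public example can be found. We next count the examples that can be found in a crowd of any size.

**Definition 2.5.** We say that $s$ public examples are *enough* for a task if there is $\gamma>0$ with the following property. For every $\zeta>0$, some $(1,\delta)$-DP $(s,N)$-mixed algorithm with $N\delta\le\zeta$ succeeds with probability at least $\gamma$ on every $\tau\in\mathcal T$. Let $r^*$ be the least such $s$.

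In words, $r^*$ public examples are needed for non-vanishing success with $\delta=o(1/N)$. It is finite whenever the task is learnable without privacy.

**Theorem 2.6.** For every task with $r^*<\infty$ and every $\eta\in(0,1)$:

1. Let $\mathcal A$ be a $(1,\delta_0)$-DP $(m,n)$-mixed algorithm that succeeds with probability at least $1-\beta$ on every $\tau\in\mathcal T$. For every $M\ge m$, there are $\tau\in\mathcal T$ and an attack that names $r^*$ members with probability at least $1-\beta-2n\delta_0-\eta$.
2. For every $\alpha'>\alpha$, some learner has excess loss at most $\alpha'$ with probability at least $1-\eta$ on every $\tau\in\mathcal T$, and has the following property. For all sufficiently large $M$ and all $\tau$, no attack names $r^*+1$ members with probability more than $\eta$. All its training examples count as members.

**Needed versus exposed:** The count $r^*$ can be far below the usual public sample complexity. Learning thresholds reliably takes $\Omega(1/\alpha)$ public examples [ABM19], but returning the smallest positive example exposes only one. A learner may inspect many examples and keep a few. This is why Definition 2.5 allows a small success probability.

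**Unknown learners:** When $\mathcal D$, $\mathcal C$ and $\mathcal T$ are finite, the attacker need not know $\mathcal A$. For fixed $m,n,\delta_0$, the learners form a polytope. The probability that the model succeeds and the attack fails is linear in the learner. By the minimax theorem, any bound on it that holds learner by learner is achieved by one distribution over pairs $(\tau,\text{attack})$.

### 2.4 Exposure of out-of-distribution public data

Now let the candidates come from $\tau_{pub}$ and the private examples from $\tau_{priv}$.

**Theorem 2.7.** Theorem 2.3 holds for every pair $(\tau_{pub},\tau_{priv})$. The algorithm $\mathcal B$ then receives $r-1$ public examples from $\tau_{pub}$, $N$ private examples from $\tau_{pub}$, and $nW$ private examples from $\tau_{priv}$.

This separates two reasons for using a public corpus. If only its distribution matters, a large enough sample can be used privately. If the absence of a privacy guarantee is what makes it useful, its members are exposed.

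## 3 Applications and limits

Proofs for this section are in Appendix C.

### 3.1 Halfspaces

Consider all distributions on $\mathbb Z^p$ labeled by an affine halfspace. The learner may output any classifier.

**Corollary 3.1.** Let $0<\alpha\le1/32$. Suppose a $(1,\delta_0)$-DP $(m,n)$-mixed algorithm has error at most $\alpha$ with probability at least $1-\beta$ on every such distribution. For every $M\ge m$ and $\eta\in(0,1)$, there is such a distribution on which an attack names
$$\lfloor(1-32\alpha)p\rfloor+1$$
members with probability at least $1-\beta-2n\delta_0-\eta$.

For $\alpha\le1/(32p)$ this is $p$ members, however much data the learner has. The bound is nearly exact. The maximum-margin classifier is determined by at most $p+1$ examples, so the union bound in the proof of Theorem 2.6(2) shows that it exposes no more than that in large lineups.

### 3.2 Reducing $\delta$

**Corollary 3.2.** Let $\mathcal A$ be $(1,\delta_0)$-DP on $n$ examples, with $n\delta_0\le1/4$. For $\varepsilon\le1$, $\delta\le1/2$ and $\eta\le1/4$, there is an $(\varepsilon,\delta)$-DP algorithm on
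$$O\!\left(\frac{n\log(1/\delta)}{\varepsilon}\cdot\frac{\log(1/\eta)}{\eta}\right)$$
examples whose output, on every $\tau$, is within total variation distance $n\delta_0+2\eta$ of the output of $\mathcal A$.

The bound is linear in $n$, whereas the route through replicability [BGH+23] is quadratic.

### 3.3 Two limits

The factor $\log(1/\delta)/\varepsilon$ in Theorem 2.3 cannot be improved.

**Proposition 3.3.** Let $K\ge1$, $\varepsilon\le1$ and $\delta\in(0,1)$. There is a family of distributions for which the following holds, where success means outputting a point of the support. A one-example learner always succeeds, and no attack names its member with probability more than $K/M$. Every $(\varepsilon,\delta)$-DP algorithm on $1\le N\le K\ln(1/\delta)/(8\varepsilon)$ examples succeeds with probability at most $4N\delta^{3/4}$ on some distribution in the family.

Taking $M=10K$ and $\delta$ small shows that $N=\Omega(kM)$ is necessary already for $m=r=1$ and $n=0$.

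Our attack examines the candidates jointly. This is also necessary, since tests of one candidate at a time may see nothing.

**Proposition 3.4.** For every $K$ there is a task with the following properties. Every $(1,\delta)$-DP algorithm on $N\le K/2$ examples succeeds with probability at most $N\delta+(2N+1)2^{-K/2}$ on some $\tau\in\mathcal T$. For every $m\ge1$, some learner on $m$ examples succeeds with probability $1-2^{-K}$ on every $\tau\in\mathcal T$, and its output is independent of any $m-1$ of its examples.

## 4 Discussion

The necessity result of [GHN+23] and the concern of [TKC22] cannot be separated. When no moderate amount of private data replaces the public examples, the model identifies some of them. Conversely, if a pretraining method resists the lineup attack, its output can be approximately reproduced under DP, given a logarithmic factor more data than the lineup holds.

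Our results have three limitations. The attack and the mechanism are not efficient, so computational assumptions might still protect the public examples. The attack identifies members of a lineup and does not reconstruct them from the model alone. Finally, attacking the fine-tuned model costs a term of order $n^2$ in Theorem 2.3, while attacking the pretrained model does not. We do not know whether that term is necessary.

## Appendix A: Notation Reference

| Notation | Meaning |
|---|---|
| $m,n$ | public and private sample sizes of $\mathcal A$ |
| $(1,\delta_0)$ | privacy parameters of $\mathcal A$ |
| $(\varepsilon,\delta)$ | privacy parameters of the constructed algorithm |
| $M,r$ | lineup size and number of members to name |
| $k$ | maximum list length, $\lceil\ln(1/\delta)/\varepsilon\rceil$ |
| $Z$ | pool of $N$ examples and an $n\times W$ array |
| $J,J'$ | positions of the public and private inputs in a trial |
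| $E$ | positions already known to be in $J$ |
| $R_E^t$ | best list of at most $t$ suspects |

## Appendix B: Missing Details from Section 2

### B.1 Two facts about private inputs

**Lemma B.1.** Let $j$ be uniform on a set of size $W$. Suppose the conditional laws of $\theta$, given any two values of $j$, satisfy the $(1,\delta_0)$-DP inequality. Then every set $U$ computed from $\theta$ satisfies
$$\Pr[j\in U]\le e\,\mathbb E|U|/W+\delta_0 .$$

*Proof.* Averaging the DP inequality over the second value gives $\Pr[a\in U\mid j=a]\le e\Pr[a\in U]+\delta_0$. Now average over $a$. ∎

**Lemma B.2.** Fill an $n\times W$ array $X$ with i.i.d. draws from $\tau$, where $W\ge2n$. Let $\theta$ be the output of a $(1,\delta_0)$-DP algorithm on one uniformly random cell from each row. Then $(X,\theta)$ is within total variation distance $n\delta_0+\sqrt{n/W}$ of the product of its marginals.

*Proof.* We can generate $(X,\theta)$ in reverse. First draw $\theta=w$. Then draw the inputs $x_1,\dots,x_n$ in turn from their conditional laws $\mu_i(\cdot\mid x_{<i},w)$. Finally, put $x_i$ in a random cell of row $i$ and fill the other cells from $\tau$.

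Let $a(w\mid x_{\le i})$ be the probability of output $w$ given the first $i$ inputs. The laws $a(\cdot\mid x_{\le i})$ and $a(\cdot\mid x_{<i})$ are mixtures over coupled neighboring datasets. Hence
$$\sum_w\big(a(w\mid x_{\le i})-e\,a(w\mid x_{<i})\big)_+\le\delta_0 .$$
Averaging over $x_{\le i}$ and using Bayes' rule gives
$$\mathbb E_{x_{<i},w}\sum_x\big(\mu_i(x\mid x_{<i},w)-e\,\tau(x)\big)_+\le\delta_0 .$$
Move this excess mass to obtain probability distributions $\nu_i(\cdot\mid x_{<i},w)\le e\,\tau$. On histories of probability zero, put $\nu_i=\tau$. By coupling step by step, replacing every $\mu_i$ with $\nu_i$ changes the joint law by at most $n\delta_0$. It does not change the law of $\theta$.

Fix $w$ and let $\rho_i=\nu_i/\tau$. This ratio is at most $e$ and has mean one over $x_i\sim\tau$. In the modified process, the density of $X$ with respect to $\tau^{nW}$ is the average of $\prod_i\rho_i$ over all selections of one cell per row.

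To bound the second moment of this density, take two independent selections and integrate out rows $n,n-1,\dots,1$. A row where the selections differ contributes a factor $1$. A row where they agree contributes at most $e$. So the second moment is at most
$$\big(1+(e-1)/W\big)^n\le e^{2n/W}\le1+4n/W.$$
By Cauchy–Schwarz, the distance from $\tau^{nW}$ is at most $\sqrt{n/W}$. ∎

### B.2 Proof of Lemma 2.2

Let $Z,Z'$ differ only at $i\notin E$. The quantity $f_E(w,R\mid Z)$ cannot increase when $R$ grows, and it does not depend on the entries indexed by $R$. For $t\ge1$, let $R=R_E^{t-1}(w,Z')$. Then
$$h_E^t(w\mid Z)\le f_E(w,R\cup\{i\}\mid Z)=f_E(w,R\cup\{i\}\mid Z')\le h_E^{t-1}(w\mid Z').$$

For $O\subseteq\mathcal C$, put $F_Z(O)=\sum_{w\in O}\sum_t\pi_th_E^t(w\mid Z)$. We have $\pi_t=e^\varepsilon\pi_{t-1}$, $\pi_0\le e^{-\varepsilon k}\le\delta$ and $\sum_wh_E^0(w\mid Z)=1$. Therefore
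$$F_Z(O)\le e^\varepsilon F_{Z'}(O)+\delta.\tag{2}$$
The mechanism outputs a model in $O$ with probability $F_Z(O)/2$. So these events satisfy the DP inequality with additive term $\delta/2$.

It remains to treat $\bot$. Let $a=F_Z(\mathcal C)$ and $a'=F_{Z'}(\mathcal C)$, both in $[0,1]$. Exchanging $Z$ and $Z'$ in (2) gives $a'-a\le e^\varepsilon-1+\delta$. Since $1-a'/2\ge1/2$,
$$1-\frac a2\le1-\frac{a'}2+\frac{e^\varepsilon-1}2+\frac\delta2\le e^\varepsilon\Big(1-\frac{a'}2\Big)+\frac\delta2 .$$
Adding the two bounds covers every event. ∎

### B.3 Proof of Theorems 2.3 and 2.7

We prove Theorem 2.7, which contains Theorem 2.3. A random pool has independent entries, drawn from $\tau_{pub}$ on $[N]$ and from $\tau_{priv}$ in the array. All sums over $E$ range over subsets of $[N]$ with $|E|<r$ and $|E|\le m$.

**The algorithm:** We have $\sum_E\Pr[E\subseteq J]=\binom m{<r}$. The algorithm $\mathcal B$ chooses $E$ with probability $\Pr[E\subseteq J]/\binom m{<r}$. It fills the positions in $E$ with public examples and the rest of the pool with private examples. It then runs $\mathrm{Audit}_E$, replacing $\bot$ by a fixed model. By Lemma 2.2, $\mathcal B$ is $(\varepsilon,\delta)$-DP. By (1),
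$$\sum_E\Pr[E\subseteq J]\ \mathbb E_Z\sum_wg(w)\,h_E^k(w\mid Z)\le2\binom m{<r}\,\mathbb E\,g(\mathcal B).\tag{3}$$

**The attack:** Given $Z$, $\theta$ and a set $T\subseteq[N]$, define $\mathrm{Search}(T)$ as follows. Start with $E=\emptyset$ and repeat $r$ times: if $R_E^k(\theta,Z)$ meets $T$, add the smallest common index to $E$, and otherwise stop. Output $E$.

The attacker places the $M$ candidates in $[N]$ by a uniformly random injection, with image $I$. It fills the rest of the pool with fresh examples and outputs the candidates found by $\mathrm{Search}(I)$.

**A planted experiment:** We first analyze a slightly different experiment. Draw a random pool, run a trial, and let $I$ consist of $J$ and $M-m$ further uniformly random indices of $[N]$.

Let $U$ be the union of the lists computed by $\mathrm{Search}(J)$. It is a function of $(Z,J,\theta)$, and $|U|\le rk$. Consider three events:

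- (a) $U$ meets $I\setminus J$.
- (b) $U$ meets $J'$.
- (c) Some $E\subseteq J$ with $|E|<r$ has $R_E^k(\theta,Z)\cap(J\cup J')=\emptyset$.

If (a) does not occur, then $\mathrm{Search}(I)$ and $\mathrm{Search}(J)$ take the same steps. If neither (b) nor (c) occurs, then every list computed by $\mathrm{Search}(J)$ meets $J$. Each list is disjoint from the current $E$, so the search finds $r$ distinct members. Hence the attack can fail only if one of the three events occurs.

Given $(Z,J,\theta)$, the set $I\setminus J$ is uniform. Thus
$$\Pr[\text{(a)}]\le rk\,\frac{M-m}{N-m}\le\frac{rkM}N\le\frac\eta3 .$$

For (b), condition on $Z$, on $J$ and its order, and on the cells chosen outside row $i$. Lemma B.1 applies to the cell chosen in row $i$ and the part of $U$ in that row. Summing over the rows gives
$$\Pr[\text{(b)}]\le e\,rk/W+n\delta_0\le\eta/3+n\delta_0 .$$

For (c), take a union bound over $E$. Since $J$ is independent of $Z$, the definition of $R_E^k$ shows that $\mathbb E[g(\theta)\mathbf 1\{\text{(c)}\}]$ is at most the left side of (3).

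**The real experiment:** The variables $Z_{[N]}$, $I$, $J$, the order of $J$, and $\theta$ have the same joint law in both experiments. The only difference is that the attacker's array is independent of them. Condition on all these variables except $\theta$, and apply Lemma B.2. The two experiments are within total variation distance $n\delta_0+\sqrt{n/W}\le n\delta_0+\eta/3$. Adding the four bounds proves the theorem. ∎

### B.4 Proof of Corollary 2.4

Apply Theorem 2.3 with $r=1$ to the pretraining phase, viewed as an $(m,0)$-mixed algorithm. The resulting $\mathcal B$ uses at most $N$ examples. Running $\mathcal B$ and then fine-tuning on $n$ other examples is $(\varepsilon,\delta)$-DP, because each example enters only one phase. So this algorithm succeeds with probability at most $\gamma$ on some $\tau$.

For that $\tau$, let $g(w)$ be the probability that fine-tuning from $w$ succeeds. Then $\mathbb E\,g(\theta)\ge1-\beta$ and $\mathbb E\,g(\mathcal B)\le\gamma$. The theorem gives the claim. ∎

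### B.5 Proof of Theorem 2.6

**Proof of (1):** Assume $r=r^*\ge1$, and let $\gamma=\eta/\big(4\binom m{<r}\big)$. Apply Theorem 2.3 with $\varepsilon=1$ and with $\eta/2$ in place of $\eta$. With the other parameters fixed, $\mathcal B$ uses $O(\log(1/\delta))$ private examples. So the product of this number and $\delta$ tends to zero with $\delta$.

Since $r-1$ public examples are not enough, for small $\delta$ there is a $\tau\in\mathcal T$ on which $\mathcal B$ succeeds with probability less than $\gamma$. On this $\tau$, the probability that $\mathcal A$ succeeds and the attack fails is at most $\eta+2n\delta_0$.

**Proof of (2):** Let $s=r^*$, take $\gamma$ from Definition 2.5, and put $K=\lceil\ln(2/\eta)/\gamma\rceil$. Choose an $(s,N)$-mixed algorithm as in that definition with $N\delta\le\eta/(2K)$.

The learner runs $K$ copies on disjoint data, obtaining $\theta_1,\dots,\theta_K$. It returns the one with the least empirical loss on $\lceil2\ln(4K/\eta)/(\alpha'-\alpha)^2\rceil$ further examples. Some copy succeeds with probability at least $1-\eta/2$. By Hoeffding's inequality, all the empirical losses are within $(\alpha'-\alpha)/2$ of their means with probability at least $1-\eta/2$. This gives the accuracy claim.

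Let $m$ be the total number of input slots. Suppose an attack names $s+1$ members. Then for some $c\in[K]$, the attack applied to $\theta_c$ names the member in a slot $u$ other than the $s$ public slots of copy $c$.

Fix $c$ and $u$. Condition on the lineup and on the indices in all the other slots. The index in slot $u$ is then uniform on $M-m+1$ values. The model $\theta_c$ is $(1,\delta)$-DP in this index if $u$ is one of the $N$ private slots of copy $c$, and is independent of it otherwise. By Lemma B.1 and a union bound, the attack succeeds with probability at most
$$\frac{e\,Km(s+1)}{M-m+1}+KN\delta .$$
This is at most $\eta$ for large $M$. ∎

## Appendix C: Missing Details from Section 3

### C.1 Proof of Corollary 3.1

Let $r=\lfloor(1-32\alpha)p\rfloor+1$ and $\gamma=\eta/\big(4p\binom m{<r}\big)$. Apply Theorem 2.3 with $\varepsilon=0.1$ and with $\eta/2$ in place of $\eta$. Then $\mathcal B$ uses $r-1$ public examples and $N'=O(\log(1/\delta))$ private examples, where the constant does not depend on $\delta$.

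**A hard prior for one threshold:** We claim that for small enough $\delta$, there are an integer $Y$ and a finitely supported prior $\Pi$ over threshold-labeled distributions on $[Y]$ with the following property. Every $(0.1,\delta)$-DP algorithm on $N'$ examples achieves error at most $1/32$ with probability at most $\gamma$, on average over $\Pi$.

Suppose no such prior exists, and fix $Y$. The private algorithms with outputs in $\{0,1\}^{[Y]}$ form a compact polytope. By the minimax theorem and compactness, one of them achieves error at most $1/32$ with probability at least $\gamma$ on every threshold-labeled distribution.

Run $K=\lceil\ln(32)/\gamma\rceil$ copies on disjoint data. Select among the outputs with the exponential mechanism on $O(\log K)$ further examples. The result is $(0.1,\delta)$-DP and has error at most $1/16$ with probability at least $15/16$. Its sample size is $O(\log(1/\delta))$, independently of $Y$. Choosing $\delta$ small and then $Y$ large contradicts Lemma 1.2. This proves the claim.

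**A product of thresholds:** Draw $\tau_1,\dots,\tau_p$ independently from $\Pi$, where $\tau_j$ is labeled by $\mathbf 1\{x\ge t_j\}$ with $t_j\ge1$. To sample from $\tau$, choose $j\in[p]$ uniformly, draw $(x,y)\sim\tau_j$, and output $(xe_j,y)$. This distribution is labeled by the halfspace $\sum_jx_j/t_j\ge1$.

At least $p-(r-1)\ge32\alpha p$ axes contain none of the public examples of $\mathcal B$. If $\mathcal B$ has error at most $\alpha$, its error is at most $1/32$ on one of these axes.

For a fixed axis $j$, the probability that it contains no public example and has error at most $1/32$ is at most $\gamma$. To see this, consider the following threshold learner with $N'$ examples from $\tau_j$. It draws the other $\tau_i$ and the axes of all the inputs of $\mathcal B$. It gives up if a public input falls on axis $j$. Otherwise it runs $\mathcal B$, using its own examples on axis $j$ and simulating the rest, and restricts the output to axis $j$. This learner is $(0.1,\delta)$-DP, so the claim applies to it.

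Hence $\mathcal B$ has error at most $\alpha$ with probability at most $p\gamma$ on some $\tau$. Theorem 2.3 completes the proof. ∎

### C.2 Proof of Corollary 3.2

Use $\mathrm{Audit}_\emptyset$ with $m=N=0$ and $W=\lceil ek/\eta\rceil$. It is $(\varepsilon,\delta)$-DP by Lemma 2.2. Let $q(w)$ be twice the probability that it outputs $w$ on an i.i.d. pool. Then $q(w)\le\Pr[\mathcal A=w]$.

By Lemma B.1, applied to each row, the best list of length $k$ meets $J'$ with probability at most $\eta+n\delta_0$. So (1) gives $\sum_wq(w)\ge1-\eta-n\delta_0\ge1/2$.

Both the law of $\mathcal A$ and the normalization of $q$ dominate $q$. They are therefore within total variation distance $\eta+n\delta_0$. Repeat the mechanism on $O(\log(1/\eta))$ disjoint pools and return the first model released. Each repetition releases a model with probability at least $1/4$, so all of them fail with probability at most $\eta$. ∎

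### C.3 Proof of Proposition 3.3

Let $Y=\lceil K/\delta\rceil$. For $y\in[Y]^K$, let $\tau_y$ be the law of $y_a$ for a uniform $a\in[K]$.

The learner outputs its example $\theta$. Given the lineup and $\theta$, the member is uniform among the candidates equal to $\theta$. With $q=\tau_y(\theta)\ge1/K$, an attack succeeds with probability at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}(M-1,q)}\le\frac1{Mq}\le\frac KM .$$

For the lower bound, draw $y$ uniformly. Fix $a$, and let $c\sim\mathrm{Bin}(N,1/K)$ count the examples generated with index $a$. Replacing those examples by a fixed point makes the output independent of $y_a$. By group privacy, a private algorithm outputs $y_a$ with probability at most $\mathbb E[e^{\varepsilon c}(1/Y+c\delta)]$.

For $\varepsilon\le1$ we have $\mathbb E\,e^{\varepsilon c}\le e^{2\varepsilon N/K}$ and $\mathbb E[ce^{\varepsilon c}]\le(eN/K)\,e^{2\varepsilon N/K}$. Also $e^{2\varepsilon N/K}\le\delta^{-1/4}$. Summing over $a$ bounds the success probability by $(\delta+eN\delta)\,\delta^{-1/4}\le4N\delta^{3/4}$. ∎

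### C.4 Proof of Proposition 3.4

For each $K$-dimensional subspace $V\subseteq\mathbb F_2^{2K}$, let $\tau_V$ be uniform on the pairs $(x,u)\in V\times V^\perp$. For $\theta\in\mathbb F_2^{2K}$, define
$$\ell(\theta;(x,u))=\mathbf 1\{\theta=0\text{ or }\langle\theta,u\rangle=1\},$$
and take $\alpha=1/4$. The population loss is $0$ on $V\setminus\{0\}$ and at least $1/2$ elsewhere.

The learner outputs $x_1+\dots+x_m$. This vector is uniform on $V$ even after conditioning on any $m-1$ examples. It is nonzero with probability $1-2^{-K}$.

For the lower bound, draw $V$ uniformly, and let $\theta$ be the output of a private algorithm. Put $X=\mathrm{span}(x_1,\dots,x_N)$ and $X'=\mathrm{span}(u_1,\dots,u_N)^\perp$. Given the data, $V$ is uniform among the $K$-dimensional subspaces between $X$ and $X'$. So a vector outside $X$ lies in $V$ with probability at most $2^K/|X'|\le2^{N-K}$.

If $\theta\in X\setminus\{0\}$, then $\theta\in x_i+\mathrm{span}(x_j:j\ne i)$ for some $i$. Suppose the algorithm is instead run with the $i$th example replaced by a fresh one. Given $V$, the original $x_i$ is then independent of the output and of the other examples, so this event has probability at most $2^{N-1-K}$. By privacy, its probability in the original run is at most $e\,2^{N-1-K}+\delta$.

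Summing over $i$ and adding the first case gives a success probability of at most $N\delta+(2N+1)2^{N-K}$. The claim follows from $N\le K/2$. ∎
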